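\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Learn}{\mathrm{Learn}}

\title{Bootstrapping Skills from Above:\\ Paying Only for the Errors on the Best Route}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large Markov Decision Process (MDP) can be solved by splitting its states into $m$ classes and asking a black-box learner for one simple skill per class. If every skill is learned to within $\eta$, Learning Skills via Bootstrapping (LSB) loses at most $m\eta/(1-\gamma)^2+\varepsilon$. This bound charges for every class, for the worst error anywhere, and for the full horizon. We give an algorithm, Bootstrapping Skills from Above (BSA), that removes all three charges and still returns one skill per class. Against every policy at once, it loses only the learner's errors at the states where \emph{that policy} enters a class, plus a chosen margin per entry. Errors elsewhere may be arbitrarily large. If bounds on the errors are known, BSA pays each bound twice and needs at most one more iteration than the LSB guarantee, in any state space. If nothing is known about the errors, BSA pays each exactly once, which is optimal. The number of times a skill is then relearned is controlled by the exits of its class. Lower bounds show that both call counts are optimal up to constants, and that the factor two is the exact threshold between them.
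\end{abstract}

\section{Introduction}

Skills, or options \citep{Sutton1999}, let a planner assemble a complicated policy from simple pieces. \citet{Mankowitz2015} proposed to learn the pieces by bootstrapping. Their algorithm, LSB, visits the $m$ classes of a partition in turn and retrains the skill of each against the current value of the others. Their main theorem states that if every local problem is solved to within $\eta_\cP$, then $\lceil\log_\gamma(\varepsilon(1-\gamma))\rceil$ iterations produce a policy $\varphi$ with
\begin{equation}\label{eq:lsb}
\|V^*-V^\varphi\|_\infty\le \frac{m\,\eta_\cP}{(1-\gamma)^2}+\varepsilon .
\end{equation}
The follow-up paper \citep{Mankowitz2016} has the same bound, and we know of no published improvement.

Consider a building with a thousand rooms, in which the best route to the goal crosses five. One would hope to pay for five skill errors. Bound (\ref{eq:lsb}) instead takes the largest error in the building, perhaps in a room that nobody needs to enter, and multiplies it by a thousand and by the squared horizon. The difficulty is real, because the learned policy need not follow the best route. LSB can lose the entire value of a task, with arbitrarily small $\eta_\cP$, even when the optimal policy never changes class (Section~\ref{sec:pingpong}).

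Earlier work achieves parts of what we want. (1) Decomposition methods solve regions against prescribed or iteratively updated exit values \citep{Hauskrecht1998,Wen2020,Watanabe2024}. Their main concern is the choice of these values, whereas ours is a solver with irreducible error. (2) Conservative Policy Iteration and Policy Search by Dynamic Programming pay for errors only under the distribution of a comparator policy \citep{Kakade2002,Bagnell2003,Scherrer2014}. These are the closest guarantees to ours, but the output is a mixture or a sequence of all the policies learned along the way. (3) Non-stationary policies \citep{Scherrer2012} and state-by-state splicing of policies \citep{Weisz2022} make the loss linear in the horizon. They also leave the class of simple skills. (4) Real-time dynamic programming with lookahead pays for errors once per lookahead block \citep{Efroni2020}. That result is for finite horizons, a uniform error bound, and exact greedy actions.

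{\bf Bootstrapping from above:} We keep the partition, the black box and the output format of LSB, and change the values from which the skills bootstrap. They start optimistic and are lowered, at a limited speed, wherever a learned skill fails to deliver them. An error therefore makes its own location less attractive to the other skills. The algorithm stops when all the current skills deliver the current values.

{\bf Contributions:} \textbf{(1)} Theorem~\ref{thm:main} replaces $m\eta_\cP/(1-\gamma)^2$ by the discounted sum of the errors at the entry states of any comparator policy, while returning one learned skill per class. \textbf{(2)} With known error bounds and a factor two, this takes essentially the iteration count of LSB. The count is also bounded independently of $\gamma$ for a fixed value range and margin. \textbf{(3)} With factor one, no knowledge of the errors is needed, and Proposition~\ref{prop:one} shows that the guarantee is optimal. \textbf{(4)} Theorem~\ref{thm:lower} gives matching lower bounds on the number of calls to the learner in both regimes.

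\section{Background}

We consider an MDP $M=\langle S,A,P,R,\gamma\rangle$ with a measurable state space $S$, a finite action set $A$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Policies are stationary and may be randomized. We write $V^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^tR(s_t,a_t)$ and $V^*=\sup_\pi V^\pi$. Functions on $S$ are bounded and measurable. Inequalities, minima and maxima of functions are pointwise.

Let $B>0$ be a known upper bound on $V^*$. The choice $B=1/(1-\gamma)$ is always valid. In a task that pays one unit on reaching a goal, $B=1$ is valid for every $\gamma$.

\section{Skills}

Fix a partition $\cP=\{\cP_1,\dots,\cP_m\}$ of $S$ and let $\mu(s)$ be the index of the class of $s$. As in \citet{Mankowitz2015}, a skill $\sigma_i$ for class $i$ is a policy that runs until the state leaves $\cP_i$. A skill set $\Sigma=(\sigma_1,\dots,\sigma_m)$ defines the policy $\langle\mu,\Sigma\rangle$ that follows $\sigma_i$ on $\cP_i$. We also denote this policy by $\Sigma$.

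The \emph{entry times} of a trajectory are $\tau_0=0$ and $\tau_{j+1}=\min\{t>\tau_j:\mu(s_t)\ne\mu(s_{t-1})\}$. Terms with $\tau_j=\infty$ are read as zero. For a policy $\pi$, define
\[
r_\pi(s)=\E^\pi_s\sum_{t<\tau_1}\gamma^tR(s_t,a_t),\qquad
Q_\pi W(s)=\E^\pi_s\big[\gamma^{\tau_1}W(s_{\tau_1})\big],\qquad
T_\pi W=r_\pi+Q_\pi W,
\]
and let $TW=\sup_\pi T_\pi W$. We use three standard facts.
\begin{itemize}
\item[(F1)] $Q_\pi$ is linear and positive, with $Q_\pi1\le\gamma$. So if $W'\ge W-x$ for a constant $x\ge0$, then $T_\pi W'\ge T_\pi W-\gamma x$, and likewise for $T$. Also $T_\pi W\ge0$ when $W\ge0$.
\item[(F2)] $V^\pi$ is the fixed point of the monotone contraction $T_\pi$. So $T_\pi W\ge W$ implies $V^\pi\ge W$.
\item[(F3)] On $\cP_i$, the function $T_\pi W$ depends only on $\pi$ inside $\cP_i$ and on $W$ outside $\cP_i$.
\end{itemize}

\begin{define}[after \citealp{Mankowitz2015}]
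The {\bf Skill MDP} $M_i'(W)$ agrees with $M$ inside $\cP_i$. A transition to $y\notin\cP_i$ ends the episode and pays an additional $\gamma W(y)$. We write $\Learn(i,W)$ for the skill that the black box returns on this MDP.
\end{define}

On $\cP_i$, a skill $\sigma$ has value $T_\sigma W$ in $M_i'(W)$, and the optimal value is $TW$. Our benchmark is the best value obtainable when every entry into a class carries a fee.

\begin{define}
For $c:S\to[0,\infty)$, the {\bf tolled value} is
\[
V_c=\sup_\pi\,(V^\pi-\Lambda^\pi_c),\qquad\text{where}\quad
\Lambda_c^\pi(s)=\E^\pi_s\sum_{j\ge0}\gamma^{\tau_j}c(s_{\tau_j}).
\]
\end{define}

The function $\Lambda_1^\pi$ is the discounted number of skills that $\pi$ would start. It is at most $1/(1-\gamma)$, and it is much smaller when skills last long or the route is short. The next quantity will affect only the running time.

\begin{define}
The {\bf exit size} $C_i\in[0,\infty]$ of class $i$ is the infimum of $\rho(S)$ over measures $\rho$ such that $Q_\pi f(s)\le\int f\,d\rho$ for all $f\ge0$, all policies $\pi$ and all $s\in\cP_i$.
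\end{define}

If the class can be left to only $D$ states, then $C_i\le D$, however large its interior is. If $P(\cdot|s,a)\le\rho_0$ for all $s\in\cP_i$ and $a\in A$, as with bounded transition densities on a bounded domain, then summing over the exit time gives $C_i\le\gamma\rho_0(S)/(1-\gamma)$.

\section{Bootstrapping Skills from Above (BSA) Algorithm}

\begin{algorithm}[h]
\caption{Bootstrapping Skills from Above (BSA)}\label{alg:bsa}
\begin{algorithmic}[1]
\REQUIRE $M$, $\cP$, value bound $B$, margin $\delta\in(0,B]$, toll $\lambda:S\to[0,\infty)$ (by default $\lambda=0$)
\STATE $W\leftarrow B$; \quad $K\leftarrow\big\lceil\log_{1/\gamma}\big(1+(1-\gamma)B/\delta\big)\big\rceil$
\FOR[Descent]{$k=1,\dots,K$}
\STATE $\sigma_i\leftarrow\Learn(i,W)$ for $i=1,\dots,m$
\STATE $W\leftarrow\max\big\{0,\ W-\delta\gamma^{k-K-1},\ \min\{W,\ T_\Sigma W-\lambda-\delta\}\big\}$
\ENDFOR
\WHILE[Repair]{$T_\Sigma W(s)<W(s)$ for some $s\in S$}
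\FOR{$i=1,\dots,m$}
\IF{$T_{\sigma_i}W(s)<W(s)$ for some $s\in\cP_i$}
\STATE $\sigma_i\leftarrow\Learn(i,W)$
\STATE $W\leftarrow\max\big\{0,\ \min\{W,\ T_{\sigma_i}W-\delta\}\big\}$ on $\cP_i$
\ENDIF
\ENDFOR
\ENDWHILE
\STATE \textbf{return} $\varphi=\langle\mu,\Sigma\rangle$
\end{algorithmic}
\end{algorithm}

BSA (Algorithm~\ref{alg:bsa}) keeps $m$ skills and one function $W$, which stays in $[0,B]$ and never increases. It evaluates each skill only inside its own class.

The \emph{descent} (lines 2--5) lowers $W$ toward the value that the new skills deliver, less the toll and the margin. The second term on line 4 limits how far $W$ may fall in one iteration. Without a limit, a late error could cause a large drop at a state on which other skills rely. The limit shrinks by a factor $\gamma$ per iteration, which is just slow enough for each state to absorb the previous drop of its successors.

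The \emph{repair} (lines 6--13) retrains a skill only if it fails to deliver $W$. It then lowers $W$ on that class until the new skill has $\delta$ to spare wherever $W$ is positive. The skill cannot fail again before the values at its exits have fallen appreciably.

The number $K$ is the least integer satisfying
\begin{equation}\label{eq:K}
\delta\sum_{j=1}^K\gamma^{-j}\ge B .
\end{equation}
In particular $K\le\lceil B/\delta\rceil$ for every $\gamma$.

\section{Analysis of BSA}

We measure the error of the learner separately at each state.

\begin{define}
The {\bf error profile} of a run is $\eta(s)=\sup\,(TW-T_\sigma W)(s)$, where the supremum is over the calls $\sigma=\Learn(\mu(s),W)$ made in the run. We put $\eta_\cP=\sup_s\eta(s)$.
\end{define}

The number $\eta_\cP$ is the skill learning error of (\ref{eq:lsb}), taken over the Skill MDPs that BSA poses. We assume nothing about the learner. It may be randomized and may remember earlier calls, and the theorem holds for each realization.

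\begin{theorem}\label{thm:main}
Run BSA on any MDP and partition.
\begin{enumerate}
\item[(a)] If BSA returns $\varphi$, then $V^\varphi\ge V_{\eta+\lambda+\delta}$. That is, for every policy $\pi$ and every state $s$,
\begin{equation}\label{eq:main}
V^\pi(s)-V^\varphi(s)\le\E^\pi_s\sum_{j\ge0}\gamma^{\tau_j}\big(\eta(s_{\tau_j})+\lambda(s_{\tau_j})+\delta\big).
\end{equation}
\item[(b)] If $\lambda\ge\eta$, then BSA returns after exactly $K$ calls per class.
\item[(c)] For every $\lambda$, including $\lambda=0$, class $i$ receives at most $K+1+C_iB/\delta$ calls. In particular, BSA returns if all exit sizes are finite.
\item[(d)] If BSA never returns, let $\Sigma^t$ be its skill set after $t$ passes of the repair loop. Then $\liminf_tV^{\Sigma^t}(s)\ge V_{\eta+\lambda+\delta}(s)$ for every $s$. This holds uniformly in $s$ if the skills are policies $\pi_\theta$ with $\theta$ in a bounded subset of $\mathbb R^d$ and $\sup_s\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le L_0\|\theta-\theta'\|$ for some $L_0$.
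\end{enumerate}
\end{theorem}

The last condition covers softmax skills with bounded features and parameters. The proof, given in the appendix, has three main steps. (1) The function $W$ never falls below the tolled value (Lemma~\ref{lem:floor}). (2) After the descent, the skills fall short of $W$ by at most the part of the error that the toll does not cover (Lemma~\ref{lem:descent}). (3) Each repeated repair of a class uses up $\delta$ of a budget of size $C_iB$ (Lemma~\ref{lem:repair}).

To compare with (\ref{eq:lsb}), let $\pi^*$ be an optimal policy. Let $N_i(s)=\E^{\pi^*}_s\sum_j\gamma^{\tau_j}\mathbb I\{s_{\tau_j}\in\cP_i\}$ be its discounted number of entries into class $i$.

\begin{corollary}\label{cor:compare}
Suppose the learner has error at most $\eta_i$ on class $i$. Let $0<\varepsilon\le1$, $B=1/(1-\gamma)$ and $\delta=\varepsilon(1-\gamma)$. With $\lambda=\eta_i$ on $\cP_i$, BSA makes at most $\lceil\log_\gamma(\varepsilon(1-\gamma))\rceil+1$ calls per class, and
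\[
V^*(s)-V^\varphi(s)\le2\sum_{i=1}^m\eta_iN_i(s)+\varepsilon\qquad\text{for all }s.
\]
With $\lambda=0$ the factor $2$ becomes $1$, with the number of calls or the limit given by Theorem~\ref{thm:main}(c,d).
\end{corollary}

Since $\sum_iN_i\le1/(1-\gamma)$, the sum is at most $\max_i\eta_i/(1-\gamma)$. So even in the worst case it is smaller than the first term of (\ref{eq:lsb}) by a factor $m/(1-\gamma)$. If the errors are unknown and the exit sizes are large, a constant toll can be found by bisection.

\begin{corollary}\label{cor:bisect}
With no knowledge of the errors and no condition on the exit sizes, $K(1+\lceil\log_2(2B/\delta)\rceil)$ calls per class suffice to find a skill set with $V^\Sigma\ge V_{\eta+\eta_\cP+2\delta}$.
\end{corollary}

\subsection{Optimality}

Call $\bar\eta:S\to[0,\infty)$ an \emph{error bound} for a learner if $\eta\le\bar\eta$ in every run. We ask how many calls are needed to guarantee $V^\varphi\ge V_{\kappa\bar\eta+\delta}$ for a factor $\kappa$. BSA achieves $\kappa=1$ with $\lambda=0$, and $\kappa=2$ with $\lambda=\bar\eta$. The first of these cannot be improved, whatever the shape of the MDP and of the errors.

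\begin{proposition}\label{prop:one}
Let $M$ be any finite partitioned MDP and let $0\le\bar\eta(s)\le\min_aR(s,a)$. Add to each state a flag $e\in\{0,1\}$ recording whether its class has just been entered. One can add a weakly dominated copy of each action and choose a learner whose error at $(s,e)$ is $e\bar\eta(s)$, so that every controller built from returned skills has value at most $V_{\bar\eta}(s)$ at $(s,1)$.
\end{proposition}

For $\kappa<1$ we have $V_{\kappa\bar\eta+\delta}\ge V_{\bar\eta}+(1-\kappa)\bar\eta-\delta/(1-\gamma)$. So no factor below one is attainable for small $\delta$.

For the call counts we use the following model. A \emph{black-box planner} knows $S$, $A$, $\gamma$, $\cP$, $B$ and $\delta$. It may call $\Learn(i,W)$ with any $i$ and any $W\ge0$. Each call reveals a skill, together with the exact rewards and transition probabilities under that skill on $\cP_i$. The planner may randomize and compute without limit. It must output, for each class, one of the skills returned for that class. BSA is such a planner, and so is LSB when its initial skills come from the learner.

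\begin{theorem}\label{thm:lower}
Let $m$ be even, $0<\delta\le B\le1/(1-\gamma)$, $C\ge1$ and $\kappa\ge1$. Consider a black-box planner that makes at most $q$ calls in total. In each case below there are a finite MDP with $m$ classes and $V^*\le B$, and a learner with error bound $\bar\eta$, for which $V^\varphi\ge V_{\kappa\bar\eta+\delta}$ fails with probability at least $1/2$.
\begin{enumerate}
\item[(a)] The planner is told that $\bar\eta=0$; $K\ge3$; and $q\le m(K-2)/32$.
\item[(b)] The planner is not told $\bar\eta$; $4\delta\le\gamma B$; and $q\le\frac m{16}\big\lfloor\frac{CB}{4\delta}\big\rfloor$.
\item[(c)] The planner is told $\bar\eta$; $\kappa<2$; $4\delta\le(2-\kappa)\gamma B$; and $q\le\frac m{16}\big\lfloor\frac{(2-\kappa)CB}{4\delta}\big\rfloor$.
\end{enumerate}
In (b) and (c), all exit sizes are at most $C$.
\end{theorem}

For fixed $\kappa$ and small $\delta$, the worst-case number of calls is therefore as follows. Entries containing $C$ refer to MDPs with exit sizes at most $C$, and the entry $\Theta(mK)$ refers to all MDPs.
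\begin{center}
\begin{tabular}{l|ccc}
 & $\kappa<1$ & $1\le\kappa<2$ & $\kappa\ge2$\\\hline
$\bar\eta$ known & impossible & $\Theta(mCB/\delta)$ & $\Theta(mK)$\\
$\bar\eta$ unknown & impossible & $\Theta(mCB/\delta)$ & $\Theta(mCB/\delta)$
\end{tabular}
\end{center}

\subsection{Evaluation Error}\label{sec:eval}

Suppose that every value $T_\sigma W(s)$ used by BSA, including those in its tests, is replaced by a nonnegative estimate in $[T_\sigma W(s)-\nu,\,T_\sigma W(s)]$. An estimate with two-sided error $\nu/2$ takes this form after shifting and clipping. Then parts (a) and (b) of Theorem~\ref{thm:main} hold with $\eta+\nu$ in place of $\eta$. If $\nu<\delta$, part (c) holds with $C_iB/(\delta-\nu)$ in place of $C_iB/\delta$. Thus evaluation error is also paid only at the comparator's entry times.

\section{Examples and Results}

We report no experiments. Two examples that can be checked by hand show the size of the improvement.

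\subsection{Ping-Pong}\label{sec:pingpong}

There are two classes $\{x_i,o_i\}$, $i=1,2$, where $o_i$ is absorbing and pays nothing. At $x_i$, the action \emph{stop} pays $1$ and moves to $o_i$. The action \emph{pass} pays nothing and moves to $x_{3-i}$. Stopping is optimal and $V^*(x_i)=1$. The learner passes exactly when $W(x_{3-i})\ge\gamma$, so its error is at most $1-\gamma^2$ for all $W$ with values in $[0,1]$.

Start LSB from the optimal skills. Class 1 sees exit value $1$ and passes. Class 2 then sees $\gamma$ and also passes. The next two iterations end with (stop, pass) and (pass, stop), and then the cycle repeats. After iterations $1,4,7,\dots$ the policy has value $0$, although $\eta_\cP\to0$ as $\gamma\to1$. In contrast, BSA with $B=1$ and $\lambda=0$ returns a policy with $V^\varphi(x_i)\ge\gamma^2-\delta$. Hence (\ref{eq:main}) is false for LSB, and a change of algorithm is necessary.

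\subsection{Rooms}

Suppose one unit is paid on reaching a goal, and each room can be left to at most $D$ states. Suppose the optimal route from $s$ visits rooms $i_1,\dots,i_\ell$ and stays in the last one. Take $B=1$, $\lambda=0$ and $\delta=\varepsilon/\ell$. After at most $(D+1)\ell/\varepsilon+2$ calls per room,
\[
V^*(s)-V^\varphi(s)\le\eta_{i_1}+\dots+\eta_{i_\ell}+\varepsilon .
\]
Neither bound involves $\gamma$, the number of rooms, or the errors in other rooms. If a room on this route is too hard for the skill representation, then (\ref{eq:main}) applies equally to the best detour. The algorithm need not be told which rooms are hard.

\section{Discussion}

We have shown that a single simple skill per class can compete with every policy while paying only for the errors on that policy's route, and we have determined how many calls this takes.

Several ingredients come from earlier work. An optimistic estimate that only decreases, with work charged to its total decrease, underlies real-time dynamic programming and its analysis \citep{Barto1995,Efroni2020}. The margin $\delta$ plays the role of the bidding increment in the auction algorithm \citep{Bertsekas1988}. Charging for the start of an option appears as time regularization in \citet{Mann2014} and as a deliberation cost in \citet{Harb2018}. Here the charge absorbs learning error. The exit size is a local version of coverability \citep{Xie2023}. What we add is the speed-limited descent, the use of these tools to control an inexact learner that replaces a whole skill at a time, and the lower bounds.

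There are limitations. BSA must represent $W$ and compare functions over a whole class, an idealization similar to the uniformly accurate evaluation behind (\ref{eq:lsb}). The profile $\eta$ is a maximum over calls, so one bad call counts at the states where it errs. When exit sizes are infinite, we obtain the factor one only in the limit. Theorem~\ref{thm:lower} shows that no bound on the calls in terms of $m$, $\gamma$, $B$ and $\delta$ alone is possible there. Finally, our lower bounds use large action sets, and in cases (b) and (c) a learner with memory. We do not know whether the same rates are necessary without these features.

\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}

The first lemma bounds $W$ from below. The other two show that the stopping condition $T_\Sigma W\ge W$ is reached.

\begin{lemma}\label{lem:floor}
Throughout the run, $W\ge V_{\eta+\lambda+\delta}$.
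\end{lemma}
\begin{proof}
Fix a policy $\pi$. Put $c=\eta+\lambda+\delta$ and $U=V^\pi-\Lambda^\pi_c$. The Markov property at $\tau_1$ gives $\Lambda_c^\pi=c+Q_\pi\Lambda_c^\pi$, and hence $U=T_\pi U-c$.

Initially $W=B\ge U$. Suppose that $W\ge U$ and $\sigma=\Learn(i,W)$. Then, on $\cP_i$,
\[
T_\sigma W-\lambda-\delta\ \ge\ TW-c\ \ge\ T_\pi U-c\ =\ U .
\]
Lines 4 and 10 both replace $W$ on $\cP_i$ by a function that is at least $\min\{W,T_\sigma W-\lambda-\delta\}$, where $\sigma$ was learned for this same $W$. So $W\ge U$ is preserved. Taking the supremum over $\pi$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:descent}
At the end of the descent, $T_\Sigma W\ge W-\max\{\eta-\lambda,0\}$.
\end{lemma}
\begin{proof}
Let $W_k$ be the function after $k$ iterations, with $W_0=B$. Put $\Delta_k=\delta\gamma^{k-K-1}$ and $b_k=\sum_{j=k+1}^K\Delta_j$. Then $\gamma\Delta_{k-1}=\Delta_k$, $\gamma\Delta_K=\delta$ and $b_K=0$. Also $b_0\ge B$ by (\ref{eq:K}). Line 4 and the inequality $T_\Sigma\le T$ give
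\begin{equation}\label{eq:step}
W_{k-1}-\Delta_k\ \le\ W_k\ \le\ \max\{0,\ W_{k-1}-\Delta_k,\ TW_{k-1}-\lambda-\delta\}.
\end{equation}
We prove by induction that, for $1\le k\le K$,
\begin{equation}\label{eq:inv}
W_k\le\max\{b_k,\ TW_{k-1}-\lambda-\delta\}.
\end{equation}
Since $b_k\ge0$, it suffices by (\ref{eq:step}) to bound $W_{k-1}-\Delta_k$ by the right side of (\ref{eq:inv}). For $k=1$ we have $W_0-\Delta_1\le b_0-\Delta_1=b_1$. For $k\ge2$, the left inequality of (\ref{eq:step}) and (F1) give
\[
TW_{k-2}\le TW_{k-1}+\gamma\Delta_{k-1}=TW_{k-1}+\Delta_k .
\]
The induction hypothesis then yields
\[
W_{k-1}-\Delta_k\le\max\{b_k,\ TW_{k-2}-\Delta_k-\lambda-\delta\}\le\max\{b_k,\ TW_{k-1}-\lambda-\delta\}.
\]
This proves (\ref{eq:inv}).

Let $\Sigma$ be the last skill set of the descent, which was learned for $W_{K-1}$. Where $W_K=0$, the lemma follows from $T_\Sigma W_K\ge0$. Where $W_K>0$, inequality (\ref{eq:inv}) gives $W_K\le TW_{K-1}-\lambda-\delta$, and so
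\[
T_\Sigma W_K\ \ge\ T_\Sigma W_{K-1}-\gamma\Delta_K\ \ge\ TW_{K-1}-\eta-\delta\ \ge\ W_K+\lambda-\eta . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:repair}
Class $i$ is repaired at most $1+C_iB/\delta$ times.
\end{lemma}
\begin{proof}
Assume $C_i<\infty$, and let $\rho$ be a finite measure as in the definition of $C_i$. Let $F_l$ be the function $W$ just after the $l$th repair of class $i$, and let $\sigma$ be the skill learned in that repair. Line 10 changes $W$ only inside $\cP_i$. So (F3) gives
\begin{equation}\label{eq:slack}
F_l\le\max\{0,\ T_\sigma F_l-\delta\}\qquad\text{on }\cP_i .
\end{equation}
Suppose there is a next repair of class $i$, and let $F$ be the function $W$ just before it. Then $F_l\ge F\ge F_{l+1}$, and some $s\in\cP_i$ satisfies
\[
0\le T_\sigma F(s)<F(s)\le F_l(s).
\]
In particular $F_l(s)>0$, so (\ref{eq:slack}) gives $F_l(s)\le T_\sigma F_l(s)-\delta$. Therefore
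\[
\delta<T_\sigma F_l(s)-T_\sigma F(s)=Q_\sigma(F_l-F)(s)\le\int(F_l-F_{l+1})\,d\rho .
\]
If there are at least $n$ repairs, summing over $l<n$ gives $(n-1)\delta\le B\rho(S)$. Now take the infimum over $\rho$.
\end{proof}

\subsubsection{Proof of Theorem 1}

\begin{proof}
(a) On return, $T_\Sigma W\ge W$. By (F2) and Lemma~\ref{lem:floor}, $V^\varphi\ge W\ge V_{\eta+\lambda+\delta}$.

(b) If $\lambda\ge\eta$, Lemma~\ref{lem:descent} shows that the repair loop is never entered.

(c) The count follows from Lemma~\ref{lem:repair}. Every pass of the loop contains a repair, so the loop ends if all $C_i$ are finite.

(d) Let $W^t$ be the function after $t$ passes. These functions decrease pointwise to a limit $W^\infty$, and $W^\infty\ge V_{\eta+\lambda+\delta}$ by Lemma~\ref{lem:floor}.

Let $W'$ be the function just after the turn of class $i$ in pass $t$. Then $T_{\sigma_i}W'\ge W'$ on $\cP_i$, either because no repair was needed or by (\ref{eq:slack}). The skill $\sigma_i$ does not change again in that pass, and $W^{t-1}\ge W'\ge W^\infty$. Hence $T_{\Sigma^t}W^{t-1}\ge W^\infty$ on all of $S$. With $f_t=W^{t-1}-W^\infty$, this reads $T_{\Sigma^t}W^\infty\ge W^\infty-Q_{\Sigma^t}f_t$. Iterating $T_{\Sigma^t}$ gives
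\[
W^\infty(s)-V^{\Sigma^t}(s)\le\sum_{j\ge1}Q_{\Sigma^t}^jf_t(s)\le\sum_{n\ge1}\gamma^n\,\E_s^{\Sigma^t}f_t(s_n).
\]
Let $u$ be the uniformly random policy. Under any policy, the law of the first $n$ steps has density at most $|A|^n$ with respect to their law under $u$. So the $n$th term is at most
\[
\gamma^n\min\{B,\ |A|^n\,\E^u_sf_t(s_n)\}.
\]
Since $0\le f_t\le B$ and $f_t\to0$ pointwise, each term tends to zero by dominated convergence. The terms are bounded by $\gamma^nB$, so the sum tends to zero as well. This proves the pointwise claim.

Under the Lipschitz condition, subtracting the Bellman equations of two skill sets gives
\[
\|V^\Sigma-V^{\Sigma'}\|_\infty\le\frac{L_0\max_i\|\theta_i-\theta_i'\|}{(1-\gamma)^2}.
\]
So every subsequence of $(V^{\Sigma^t})$ has a further subsequence that converges uniformly. By the pointwise claim, each such limit is at least $W^\infty$. Hence $\limsup_t\sup_s(W^\infty-V^{\Sigma^t})(s)\le0$.
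\end{proof}

\subsubsection{The Corollaries and Evaluation Error}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Apply Theorem~\ref{thm:main} with $\pi=\pi^*$, and use $\delta\Lambda_1^{\pi^*}\le\varepsilon$. For the count, note that $\ln(1+\delta)\le\delta\le1-\gamma\le\ln(1/\gamma)$. Thus
\[
K=\lceil\log_{1/\gamma}(1/\delta)+\log_{1/\gamma}(1+\delta)\rceil\le\lceil\log_\gamma\delta\rceil+1 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bisect}]
A \emph{trial} runs only the descent, with a constant toll $\lambda$. It succeeds if it ends with $T_\Sigma W\ge W$. Let $\eta$ be the error profile over all trials. By Lemma~\ref{lem:descent}, a failure implies $\lambda<\eta_\cP$. Since $r_\pi\le B$ and $0\le W\le B$, we have $\eta_\cP\le2B$. So a first trial with $\lambda=2B$ succeeds.

Now bisect $[0,2B]$, moving the upper end after a success and the lower end after a failure. The lower end never exceeds $\eta_\cP$. After $\lceil\log_2(2B/\delta)\rceil$ more trials, the upper end is a successful toll of at most $\eta_\cP+\delta$. Apply (F2) and Lemma~\ref{lem:floor} to that trial.
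\end{proof}

\begin{proof}[Proof of the claims in Section~\ref{sec:eval}]
The estimate of $T_\sigma W$ for a newly learned skill is at least $TW-\eta-\nu$. So Lemma~\ref{lem:floor} holds with $\eta+\nu$. Estimates never exceed true values, so stopping still implies $T_\Sigma W\ge W$, and (\ref{eq:step})--(\ref{eq:slack}) remain valid. This gives (a).

If $\lambda\ge\eta+\nu$, the last display of Lemma~\ref{lem:descent} gives $T_\Sigma W_K\ge W_K+\nu$ wherever $W_K>0$. So the estimated test finds no violation, which gives (b).

In Lemma~\ref{lem:repair}, a violated test still implies $F_l(s)>0$, and it now gives $T_\sigma F(s)-\nu<F_l(s)$. So each repeated repair uses more than $\delta-\nu$ of the budget, which gives (c).
\end{proof}

\subsection{Proof of Proposition 1}

\begin{proof}
The classes are $\cP_i\times\{0,1\}$ and the actions are pairs $(a,b)\in A\times\{0,1\}$. The first coordinate of the state moves as in $M$ under $a$. The next flag is $1$ exactly when the class changes. The reward is $R(s,a)-eb\,\bar\eta(s)$, which lies in $[0,1]$.

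The learner finds an optimal policy of the Skill MDP with $b=0$, and then sets $b=1$ everywhere. During a skill, only the initial state can have flag $1$. So the error at $(s,e)$ is exactly $e\bar\eta(s)$.

A controller built from returned skills always plays $b=1$, even if it mixes or interrupts them. From $(s,1)$, its value is therefore $-\bar\eta(s)$ plus the value of a history-dependent policy in the finite MDP with the dynamics of $M$ and rewards
\[
R(s,a)-\gamma\sum_{y:\,\mu(y)\ne\mu(s)}P(y|s,a)\,\bar\eta(y).
\]
This MDP has a stationary optimal policy $\pi$. For that policy the total equals $V^\pi(s)-\Lambda^\pi_{\bar\eta}(s)\le V_{\bar\eta}(s)$.
\end{proof}

\subsection{Proof of Theorem 2}

In each case we draw the instance at random and show that every deterministic planner succeeds with probability at most $1/2$. Averaging over the coins of a randomized planner then gives a fixed instance on which it succeeds with probability at most $1/2$. We need one counting lemma.

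\begin{lemma}\label{lem:count}
Let $X_1,\dots,X_G$ take values in $[0,\infty]$, with $\Pr(X_g\le x)\le x/n$ for all $g$ and all $x>0$. Then $\Pr(\sum_gX_g\le\alpha Gn)\le4\alpha$ for every $\alpha>0$.
\end{lemma}
\begin{proof}
On this event, at least $G/2$ of the variables are at most $2\alpha n$. The expected number of such variables is at most $2\alpha G$. Apply Markov's inequality.
\end{proof}

\subsubsection{Proof of Part (a)}

\begin{proof}
\emph{The MDP.} Put $L=K-2$ and $h=m/2$, and take an integer $n\ge\max\{2,4qL\}$. There are layers $0,\dots,L$ of $hn$ states each. An even layer has $n$ states in each of the classes $1,\dots,h$. An odd layer has $n$ states in each of the other classes. Every class also has an absorbing sink. In each layer $t$, choose a secret state $g_t$ uniformly and independently.

At a state $u$ of layer $t<L$, an action names a state $v$ of layer $t+1$ and moves there. The one exception is that naming $g_{t+1}$ from $u\ne g_t$ leads to the sink in the class of $u$. Layer $L$ is absorbing. The state $g_L$ pays $(1-\gamma)B$ per step, and all other rewards are zero. Following the secret states gives
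\[
V_\delta(g_0)\ge\gamma^L\Big(B-\delta\sum_{j=0}^{L}\gamma^{-j}\Big)>0,
\]
because $\delta\sum_{j=1}^{K-1}\gamma^{-j}<B$ by the minimality of $K$. The only path from $g_0$ to $g_L$ is the secret one. So success requires a returned skill that names $g_1$ at $g_0$.

\emph{The learner.} Given $W$, let $v_t$ be the first maximizer of $W$ on layer $t$, in a fixed order. A state $u$ of layer $t-1$ names $v_t$, unless $v_t=g_t$ and $u\ne g_{t-1}$. In that case it names the first maximizer among the other states of layer $t$. Since $W\ge0$, this learner is exact.

\emph{An auxiliary game.} The game keeps an index $f$, initially $L$, and regards $g_f,\dots,g_L$ as disclosed. It answers a call as the learner would, except that it treats $v_t$ as different from $g_t$ for all $1\le t<f$. It does so both in the skill and in the reported transitions. If $f\ge1$ and the called class contains $g_{f-1}$, it also discloses $g_{f-1}$ and lowers $f$ by one. Thus the history depends on undisclosed secrets only through the classes that have been ruled out for $g_{f-1}$.

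Say that a call is \emph{lucky} if $v_t=g_t$ for some $1\le t<f$, with $f$ taken before the call. The game and the real interaction agree until the first lucky call. In the game, given the history, each undisclosed secret is uniform among the $n$ positions in its layer and class. So some call is lucky with probability at most $qL/n\le1/4$.

For $1\le t\le L$, let $X_t$ be the number of calls made in the game while $f=t$. Set $X_t=\infty$ if $f$ never drops below $t$. When $f$ reaches $t$, the class of $g_{t-1}$ is uniform among $h$ classes, and each call tests at most one of them. Hence $\Pr(X_t\le x)\le x/h$.

Suppose the planner succeeds with no lucky call. Some call on the class of $g_0$ has $v_1=g_1$. So $f\le1$ before that call and $f=0$ after it. Consequently $\sum_tX_t\le q\le Lh/16$, which has probability at most $1/4$ by Lemma~\ref{lem:count}. The total probability of success is at most $1/2$.
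\end{proof}

\subsubsection{Proof of Parts (b) and (c)}

\begin{proof}
Put $\omega=1$ in case (b) and $\omega=2-\kappa$ in case (c). Let
\[
p=\frac{4\delta}{\omega\gamma B}\le1,\qquad n=\Big\lfloor\frac{C}{\gamma p}\Big\rfloor=\Big\lfloor\frac{\omega CB}{4\delta}\Big\rfloor\ge1 .
\]

\emph{The MDP.} Group the classes into $m/2$ pairs, and write $i'$ for the partner of $i$. Each pair has its own secret index $j^*$, drawn uniformly and independently from $\{1,\dots,n\}$. Class $i$ contains a root $x_i$, leaves $z_{i,1},\dots,z_{i,n}$, and absorbing states $o_{i,v}$ for $v\in\{0,\frac12,1\}$. The state $o_{i,v}$ pays $(1-\gamma)vB$ per step.

Actions are pairs $(j,v)$. Roots read only $j$, and leaves read only $v$. At $x_i$, action $j$ pays nothing and moves to $z_{i',j}$ with probability $p$, and to $o_{i,0}$ otherwise. At a leaf of class $i$, an action $v\in\{0,\frac12\}$ pays $(1-\gamma)vB$ and moves to $o_{i,v}$, so it is worth $vB$. Action $v=1$ behaves like $v=\frac12$, except in case (c) at the leaves $z_{i,j^*}$. There it pays $(1-\gamma)B$ and moves to $o_{i,1}$, so it is worth $B$.

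Clearly $V^*\le B$. Putting mass $\gamma p$ on each leaf of class $i'$ shows that $C_i\le\gamma pn\le C$.

\emph{The learner.} For each pair, the learner keeps a set $E$ of indices, initially empty. On a call $(i,W)$, it selects the first $j$ maximizing $W(z_{i',j})$ and adds $j$ to $E$. The returned skill plays $j$ at the root. At $z_{i,l}$ it plays $v=0$ if $l\in E\setminus\{j^*\}$, and $v=\frac12$ otherwise. All irrelevant action coordinates are fixed.

The error is at most $B/2$ at leaves and zero elsewhere. In case (c), let $\bar\eta$ equal $B/2$ on all leaves and zero elsewhere. This function does not depend on the secrets. In case (b), the error at the secret leaves is zero, and we set $\bar\eta=0$ there as well.

In both cases, playing $j^*$ and then the best leaf action gives
\[
V_{\kappa\bar\eta+\delta}(x_i)\ge\gamma p\Big(\frac{\omega B}2-\delta\Big)-\delta=(1-\gamma p)\delta>0 .
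\]

\emph{Success requires every secret.} Consider the two output skills of a pair. Suppose the one that was returned earlier belongs to class $i$ and plays $j$ at its root. Then $j$ was in $E$ when the other skill was produced. If $j\ne j^*$, that skill plays $v=0$ at $z_{i',j}$, and so $V^\varphi(x_i)=0$. Hence success requires that, in every pair, some call selects $j^*$.

Let $X_g$ count the calls to pair $g$ up to and including the first that selects its secret, with $X_g=\infty$ if none does. Fix the secrets of the other pairs. Before that call, the answers from pair $g$ equal those of a learner that plays $v=0$ on all of $E$. These answers never use $v=1$ at a leaf, so they do not depend on $j^*$. The selected indices therefore follow a fixed sequence until it hits $j^*$, which gives $\Pr(X_g\le x)\le x/n$.

Success implies $\sum_gX_g\le q\le\frac18\cdot\frac m2\cdot n$. By Lemma~\ref{lem:count}, this has probability at most $1/2$.
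\end{proof}

\end{document}
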